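# A Short Proof of the Intersection Theorem for Two-Capacitated Spanning Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

A spanning tree of a rooted complete graph is two-capacitated if its edges that avoid the root form a matching. Hall and Magnanti proved that the convex hull of these trees is obtained by imposing the spanning tree constraints on all edges and the matching constraints on the non-root edges. We derive their theorem from one telescoping identity, obtained by sorting the vertices by the cost of their root edges. As in the original proof, Edmonds' theorem supplies the inequalities for the matching polytope; the intersection property itself is proved without it. The same identity gives the description of the two-capacitated forest polytope, and it provides the dual-based proof that Hall and Magnanti asked for.

## 1 Introduction

Let $G=(V,E)$ be the complete graph on $V=\{1,\dots,n\}$, with $n\ge 2$, and call vertex 1 the *root*. A spanning tree is *$\kappa$-capacitated* if deleting the root leaves components of at most $\kappa$ vertices each. Finding such a tree of least cost is NP-hard already for $\kappa=3$, whereas the case $\kappa=2$ reduces to weighted matching (see [8]). Araque, Hall and Magnanti [1] study the polyhedra for general $\kappa$, and Magnanti and Wolsey [9] survey tree optimization more broadly.

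For $\kappa=2$, Hall and Magnanti [8] showed that the tree constraints and the matching constraints together describe the convex hull. Their proof, the only earlier one that we know, starts from a fractional point and decomposes its non-root part into matchings. It then shares out the weight of the root edges among those matchings. The existence of a suitable allocation is the main lemma, proved by building an auxiliary network, bounding the capacities of its cuts, and applying the max-flow min-cut theorem. A last step converts the allocation into a convex combination of trees. They asked whether there is instead a dual-based proof, like that of Gamble and Pulleyblank [7] for forest covers.

We give such a proof. We write an arbitrary linear objective as a sum of terms and exhibit one tree that minimizes every term at once. No allocation lemma, network, cut analysis or reassembly of trees is needed.

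The ingredients have familiar sources. Weighting a chain of sets by differences of consecutive costs is Edmonds' dual solution for the greedy algorithm [4]. Certifying optimality over an intersection by splitting the objective is the idea behind Frank's weight splitting for matroid intersection [6]. Our matching costs are, up to sign, the savings in the heuristic of Esau and Williams [5]. They are also implicit in the reduction to matching that is given in [8] and credited there to Pulleyblank. What we add is the observation that subtracting these matching costs from the objective leaves exactly a combination of one chain of tree constraints.

## 2 The Two-Capacitated Spanning Tree Polytope

We keep the notation of [8]. The set of edges with both ends in $S$ is $E(S)$, the set of edges meeting $v$ is $\delta(v)$, and $x(A)=\sum_{e\in A}x_e$. Put $\overline V=V\setminus\{1\}$ and $\overline E=E(\overline V)$, and write $\overline x$ for the restriction of $x\in\mathbb R^E$ to $\overline E$. The incidence vector of an edge set $F$ is $\chi^F$. A spanning tree $F$ is 2-capacitated precisely when $F\cap\overline E$ is a matching.

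**Theorem 1 (Hall and Magnanti).** *The convex hull of the incidence vectors of the 2-capacitated spanning trees of $G$ is the solution set of*

$$x(E)=n-1, \tag{1}$$

$$x(\delta(v)\setminus\{1v\})\le 1,\qquad v\in\overline V, \tag{2}$$

$$x(E(S))\le\lfloor |S|/2\rfloor,\qquad S\subseteq\overline V,\ |S|\ge3,\ |S|\text{ odd}, \tag{3}$$

$$x(E(T))\le |T|-1,\qquad 1\in T\subseteq V,\ 2\le |T|\le n-1, \tag{4}$$

$$x\ge0. \tag{5}$$

Like Hall and Magnanti, we use the following result.

**Matching polytope theorem (Edmonds [3]).** *A nonnegative vector in $\mathbb R^{\overline E}$ satisfies (2) and (3) if and only if it is a convex combination of incidence vectors of matchings in $(\overline V,\overline E)$.*

One detail of the statement needs comment. In our copy of the working paper [8], the range in (4) reads $|T|\le n-2$. This is a misprint: the sets of size $n-1$ belong to the intersection described there, and the statement is false without them for every $n\ge3$. For $n=3$, take $x_{12}=2$ and $x_{13}=x_{23}=0$. For $n\ge4$ and small $\epsilon>0$, take

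$$x_{uv}=2\epsilon,\quad x_{1v}=1-(n-4)\epsilon\quad (u,v\in\{2,\dots,n-1\}),\qquad x_{1n}=1-(n-2)\epsilon,$$

with all other entries zero. This vector satisfies (1), (2), (3) and (5). The root and any $k\le n-3$ of the vertices $2,\dots,n-1$ span weight $k+k(k-n+3)\epsilon\le k$, and vertex $n$ adds less than 1, so (4) holds for $|T|\le n-2$. But $x(\delta(n))<1$, which is impossible for a convex combination of spanning trees.

## 3 Proof of Theorem 1

Write $P$ for the convex hull and $Q$ for the solution set of (1)–(5). Spanning trees satisfy (1), (4) and (5), and matchings satisfy (2) and (3), so $P\subseteq Q$. A point outside $P$ can be strictly separated from $P$ by a hyperplane. It therefore suffices to find, for each $c\in\mathbb R^E$, a 2-capacitated spanning tree $F$ with $c\cdot x\ge c(F)$ for all $x\in Q$.

**The identity.** Number the non-root vertices so that the costs $a_v=c_{1v}$ satisfy $a_2\le a_3\le\dots\le a_n$. Let $T_k=\{1,\dots,k\}$, and define $d\in\mathbb R^{\overline E}$ by

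$$d_{uv}=c_{uv}-a_v,\qquad 2\le u<v\le n.$$

Then, for every $x\in\mathbb R^E$,

$$c\cdot x\;=\;a_n\,x(E)\;-\;\sum_{k=2}^{n-1}(a_{k+1}-a_k)\,x(E(T_k))\;+\;d\cdot\overline x. \tag{6}$$

Indeed, an edge $uv$ with $u<v$ lies in $E(T_k)$ exactly when $k\ge v$, so its coefficient in the first two terms telescopes to $a_v$. This equals $c_{uv}$ if $u=1$, and otherwise the last term supplies the missing $c_{uv}-a_v$.

**The tree.** Let $M\subseteq\overline E$ be a matching, possibly empty, that minimizes $d(M)$. Form $F$ by joining each vertex $v\ge2$ to a *parent*: its partner in $M$ if it has a lower-numbered partner, and the root otherwise. Every parent has a lower number than its child, so $F$ is a spanning tree with exactly $k-1$ edges inside each $T_k$. Also $F\cap\overline E=M$, so $F$ is 2-capacitated.

**The comparison.** Every $x\in Q$ satisfies

$$x(E)=|F|,\qquad x(E(T_k))\le|F\cap E(T_k)|\quad(2\le k\le n-1),\qquad d\cdot\overline x\ge d(M). \tag{7}$$

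The first two relations are (1) and (4). The third holds because $\overline x$ is a convex combination of matchings, by Edmonds' theorem. Since $a_{k+1}-a_k\ge0$, comparing (6) at $x$ and at $\chi^F$ term by term gives $c\cdot x\ge c(F)$. **Q.E.D.**

Edmonds' theorem served only to translate (2), (3) and (5) into the statement that $\overline x$ is a convex combination of matchings. If the spanning tree polytope and the matching polytope are defined as convex hulls, then (7) is immediate for every $x$ in their intersection. Thus the argument shows that this intersection equals $P$ using nothing beyond a separating hyperplane.

## 4 The Two-Capacitated Forest Polytope

A *2-capacitated forest* is a forest whose non-root edges form a matching. The second theorem of [8] also follows from (6).

**Theorem 2 (Hall and Magnanti).** *The convex hull of the incidence vectors of the 2-capacitated forests of $G$ is the solution set of (2)–(5) and*

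$$x(E)\le n-1. \tag{8}$$

**Proof.** Every such forest satisfies the constraints. Conversely, let $x$ satisfy them, and let $c\in\mathbb R^E$. By separation, it suffices to find a 2-capacitated forest of cost at most $c\cdot x$.

Obtain $c'$ from $c$ by lowering each positive root-edge cost to zero, and construct the tree $F$ of Section 3 for $c'$. Now $a_n\le0$, so (8) gives $a_nx(E)\ge a_n|F|$. The two inequalities in (7) hold as before, and hence (6) yields $c'\cdot x\ge c'(F)$. Delete from $F$ the root edges of positive $c$-cost. The result is a 2-capacitated forest $F'$, and since $x\ge0$,

$$c\cdot x\ \ge\ c'\cdot x\ \ge\ c'(F)\ =\ c(F').$$

**Q.E.D.**

## 5 Concluding Remarks

Identity (6) gives the transformation of dual variables sought in [8, Section 5]. Let $p_v\ge0$ and $q_S\ge0$ be optimal dual variables for (2) and (3) in the maximum-weight matching problem with weights $-d$, so that

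$$p_u+p_v+\sum_{S\ni u,v}q_S\ge-d_{uv}\quad(uv\in\overline E),\qquad \sum_v p_v+\sum_S\lfloor |S|/2\rfloor q_S=-d(M).$$

For the problem $\min\{c\cdot x:x\in Q\}$, assign the multiplier $a_n$ to (1), $-p_v$ to (2), and $-q_S$ to (3). In (4), assign $a_k-a_{k+1}$ to $T_k$ and zero to all other sets. By (6), these multipliers are dual feasible and have objective value

$$a_n(n-1)-\sum_{k=2}^{n-1}(a_{k+1}-a_k)(k-1)+d(M)=c(F),$$

so they are optimal.

Cunningham and Marsh [2] proved that the matching dual has an integral optimal solution whenever the weights are integral; see also [10]. For integral $c$, all the multipliers above can therefore be chosen integral. Hence the system (1)–(5) is totally dual integral.
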